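# CALIBRATING POLICY COVERS WITHOUT A DECODER CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration mixes $M$ supplied policies so that each latent state of a Block game is visited within a small factor of its best visitation in the library. When the decoder is an arbitrary map from $N$ observations to $S$ states, the existing guarantee uses a number of episodes linear in $N$. We study how far this cost can fall as $N\to\infty$, with all other parameters fixed and an arbitrarily small visitation threshold and failure probability.

Suppose first that observation probabilities are $O(1/N)$, that $M\ge S$, and that the optimal coverage factor is at most a constant $R>1$. Below exponent $1/2$, no learner improves on uniform mixing in the worst case. For exponents in $[1-\frac1{2k},1-\frac1{2k+2})$, the best achievable factor is $(1+o(1))S/k$ as $S\to\infty$. For arbitrary emissions, we prove the same tradeoff within an asymptotic factor of six, with thresholds $1-\frac1{4k-1}$. The existing calibration guarantee for Nash learning can be met with $N^{1-\Theta(1/S)}$ episodes, and this order is necessary for large $M$ and $S$. All lower bounds allow adaptive exploration.

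## 1 INTRODUCTION

A learner may find a good mixture of policies long before it can tell which latent state produced an observation. The mixture has only $M$ weights, whereas a decoder has one label per observation. We ask how much data this difference saves.

Anonymous (2027) calibrates a policy cover by constraining the events of every decoder in a class $\Phi$. The method never selects a decoder, but its episode count is proportional to $\log|\Phi|$. Without prior information, $\Phi$ contains all $S^N$ maps and the count is linear in $N$. The adaptive lower bound in that work has no dependence on $\Phi$, so it does not show whether this cost is necessary.

With $o(N)$ episodes, information comes from collisions, meaning repeated visits to one observation. Collisions of order $K$ estimate a $K$th moment of the latent occupancy vectors. Two difficulties follow. First, low-order moments do not identify these vectors, so the learner must cover every state that *could* be present. Second, states that are easy to cover can conceal a state that only one policy reaches.

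Both difficulties lead to the same count. Through order $2k$, concealing one possible direction takes about $k$ latent states. An environment with $S$ states can therefore leave about $S/k$ directions unresolved.

We prove three results, for fixed structural parameters and large $N$:

- **A tradeoff between coverage and episodes.** If observation probabilities are $O(1/N)$, $M\ge S$, and $1<R\ll S$, the best coverage factor falls from $M$ to about $S,\ S/2,\ S/3,\dots$ at exponents $1/2,\ 3/4,\ 5/6,\dots$. For arbitrary emissions, the first threshold is exactly $2/3$, and the later factors are determined within a constant.
- **The cost of the optimal mixture.** Approaching the optimal factor has worst-case cost $\Theta(N^{1-1/(2S-1)})$ under the same probability bound. For arbitrary emissions and $S\ge3$, the exponent lies between $1-\frac1{4S-7}$ and $1-\frac1{4S-3}$.
- **The limit of calibration for Nash learning.** The change-of-measure guarantee of Anonymous (2027) can be obtained from $N^{1-\Omega(1/S)}$ episodes. For large $M$ and $S$ it requires $N^{1-O(1/S)}$, even when the concealed state has constant probability.

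## 2 SETTING: LIBRARIES WITH AN ARBITRARY DECODER

**Libraries and coverage.** Fix one stage of a Block game with observation space $[N]$. Executing member $i\in[M]$ costs one episode and returns a draw from

$$P_i(x)=p_i(z)\,O(x\mid z),\qquad z=\phi^\star(x).$$

The decoder $\phi^\star:[N]\to[S]$, the emissions $O$, and the occupancies $p(z)=(p_i(z))_i$ are unknown. Put $c(z)=\max_i p_i(z)$ and discard states with $c(z)=0$. The *direction* of state $z$ is

$$\theta_z=p(z)/c(z)\in\Sigma:=\{v\in[0,1]^M:\|v\|_\infty=1\}.$$

Let $\Gamma$ be the set of directions. For $X\subseteq\Sigma$, define

$$\operatorname{cov}(X)=\min\{\|u\|_1:\ u\ge0,\ \langle u,v\rangle\ge1\text{ for all }v\in X\}.$$

Then $R^\star=\operatorname{cov}(\Gamma)\le\min\{M,S\}$ is the optimal simultaneous coverage factor of Anonymous (2027). Weights $w\in\Delta_M$ are *$(\kappa,\eta)$-calibrated* if

$$\langle w,p(z)\rangle\ge c(z)/\kappa\qquad\text{whenever }c(z)\ge\eta.$$

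**Two classes.** The *general* class places no further restriction on the library. The *flat* class requires $P_i(x)\le B/N$ for a constant $B$. In a flat library, the observations never seen in $o(N)$ episodes carry probability $1-o(1)$. For $K\ge2$, write

$$\alpha_K=1-\frac1K\quad\text{(flat)},\qquad \alpha_K=1-\frac1{2K-1}\quad\text{(general)}.$$

**Learning objective.** Fix $M,S,R$ and a class. Call $\kappa$ *achievable at exponent $\alpha\ge0$* if the following holds for every $\eta,\delta>0$, and every $B$ in the flat class. For all large $N$, some learner using $O(N^\alpha)$ episodes returns $(\kappa,\eta)$-calibrated weights with probability at least $1-\delta$ on every library with $R^\star\le R$. Let $\kappa^\star(\alpha)$ be the infimum of the achievable factors.

Learners know these parameters and may sample adaptively. Constants in episode bounds may depend on every parameter except $N$.

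**Access in the lower bounds.** Every library can be realized by a two-stage game with zero rewards and a fixed initial observation, where root action $i$ produces $P_i$. The root actions form an exact policy cover, and any episode amounts to a draw from one $P_i$. Our lower bounds therefore also allow policies outside the library.

## 3 THE TRADEOFF BETWEEN COVERAGE AND EPISODES

### 3.1 COVERAGE AT EACH EXPONENT

**Theorem 1 (Coverage at a sublinear budget).** *Let $M\ge2$, $S\ge3$, and $R>1$.*

*(a) In either class, $\kappa^\star(\alpha)=M$ for $\alpha<\alpha_2$.*

*(b) In either class, if $k\ge1$ and $\alpha_{2k}\le\alpha<\alpha_{2k+2}$, then*

$$\min\Big\{M,\Big\lfloor\frac{S-3}{k}\Big\rfloor\Big\}\le\kappa^\star(\alpha)\le\min\Big\{M,\ S,\ R+\frac{6S}{k+1}\Big\}.$$

*(c) In the flat class, the same range of $\alpha$ also gives $\kappa^\star(\alpha)\le(\sqrt R+\sqrt{S/k})^2$.*

For fixed $k,R$ and $M\ge S\to\infty$, the flat bounds meet at $(1+o(1))S/k$. Thus a polynomial increase in the budget leaves the leading term unchanged until the next threshold. The lower bounds hold even when a single member covers the whole library with factor arbitrarily close to one.

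### 3.2 REACHING THE OPTIMAL FACTOR

**Theorem 2 (Cost of the optimal mixture).** *Let $S\ge2$.*

*(a) In either class and for all $\gamma,\eta,\delta\in(0,1]$, $O(N^{\alpha_{2S-1}})$ episodes give $((1+\gamma)R^\star,\eta)$-calibrated weights with probability at least $1-\delta$.*

*(b) Let $M=2$ and $1<R\le\kappa<2$. For some $\eta>0$, returning $(\kappa,\eta)$-calibrated weights with probability $3/4$ whenever $R^\star\le R$ requires $\Omega(N^{\alpha_{2S-1}})$ episodes in the flat class with $B=3$. For $S\ge3$, it requires $\Omega(N^{\alpha_{2S-3}})$ episodes in the general class.*

### 3.3 CONSEQUENCES FOR NASH LEARNING

Let $v(z)$ be the largest probability with which any centralized policy visits $z$. The library is a $(1,\eta)$ cover if $c(z)\ge v(z)-\eta$ for all $z$. Let $\rho^w$ be the law obtained by executing the mixture and then drawing one of the $J$ joint actions uniformly.

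The Nash guarantee of Anonymous (2027, Corollary 11) uses calibration only through the inequality

$$\mathbb E_\omega g\le2S\eta+\sqrt{5RJ\,\mathbb E_{\rho^w}g^2},\tag{1}$$

for every centralized policy $\omega$ and every $[0,1]$-valued function $g$ of the observation and joint action.

**Corollary 3 (Sublinear calibration overhead).** *For $(1,\eta)$ covers with $S\ge2$ and $R^\star\le R$, inequality (1) can be obtained at all stages from $O(N^{1-1/(4S-3)})$ episodes, at any fixed horizon and confidence. No decoder class is needed.*

*Proof.* Apply Theorem 2(a) at each stage with $\gamma=1$, and take a union bound. If $v(z)\ge2\eta$, then $c(z)\ge v(z)/2\ge\eta$, so the mixture visits $z$ with probability at least $v(z)/(4R)$. On these states the density ratio to $\rho^w$ is at most $4RJ$. The other states have total probability at most $2S\eta$. Cauchy–Schwarz gives (1). □

Inequality (1) is weaker than statewise domination, so it needs its own lower bound. Write $P_w=\sum_iw_iP_i$.

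**Theorem 4 (A concealed state of constant probability).** *Let $K,M\ge2$ and $S\ge M(K-1)+3$. Suppose that on every general library with $R^\star\le3$, a learner returns with probability at least $3/4$ weights satisfying*

$$P_i(E)\le\tfrac1{12}+\sqrt{\kappa P_w(E)}\qquad(i\in[M],\ E\subseteq[N]).\tag{2}$$

*If $\kappa<M/32$, the learner needs $\Omega(N^{1-1/(2K-1)})$ episodes.*

Take $g$ in (1) to be the indicator of $E$ and one joint action. With $R=3$ and $\eta\le1/(24S)$, this gives (2) with $\kappa=15$. For $S\ge484$, set $M=481$ and $K=1+\lfloor(S-3)/481\rfloor$. Then (1) requires $N^{1-O(1/S)}$ episodes, and duplicating members extends this to larger $M$. For unrestricted decoders, the factor $\log|\Phi|$ can therefore be improved to $(\log|\Phi|)^{1-\Theta(1/S)}$, and no further.

## 4 CALIBRATION FROM COLLISIONS

### 4.1 ESTIMATING ONE MOMENT TENSOR

For a nonnegative measure $\mu$ on $\Sigma$, let $T_K(\mu)=\int\theta^{\otimes K}d\mu$. Unmarked norms are Euclidean.

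**Algorithm 1: Collision calibration**

Input: order $K$; sampling rate $n$; threshold $\eta$; tolerance $\xi$.

1. Run each member an independent $\mathrm{Poi}(n)$ number of times. If $x$ appears $Z(x)$ times in total, split it into $1+Z(x)$ cells. Assign each later visit to $x$ to one of its cells uniformly.
2. Collect $K$ further independent batches of the same kind. Let $Y^j(y)\in\mathbb N^M$ count each member's visits to cell $y$ in batch $j$.
3. With $b=(n\eta)^K(2N)^{1-K}$, form $\widehat T=b^{-1}\sum_yY^1(y)\otimes\cdots\otimes Y^K(y)$.
4. Let $\widehat{\mathcal C}$ contain each $v\in\Sigma$ for which some nonnegative measure $\mu'$, supported on at most $S$ points, has $\mu'(\{v\})\ge1$ and $\|T_K(\mu')-\widehat T\|\le\xi$.
5. Return $u/\|u\|_1$, where $u$ attains $\operatorname{cov}(\widehat{\mathcal C})$.

Return uniform weights if $\widehat{\mathcal C}$ is empty or the episode count would exceed $2(K+1)Mn$.

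**Lemma 5 (Moment estimation).** *Fix $K\ge2$ and $\xi,\eta,\delta>0$, and take $n=CN^{\alpha_K}$ with $C$ large enough. For all large $N$, with probability at least $1-\delta$, the episode cap is respected and some measure $\mu$ on $\Gamma$ satisfies*

$$\|\widehat T-T_K(\mu)\|\le\xi,\qquad \mu(\{\theta_z\})\ge1\ \text{ whenever }c(z)\ge\eta.$$

*In the flat class, also $\mu(\Sigma)\le(2B/\eta)^K$.*

### 4.2 COVERING EVERY PLAUSIBLE STATE

Define $\mathcal C_K(\mu,\xi)$ as in step 4, but with the condition $\|T_K(\mu')-T_K(\mu)\|\le2\xi$. This set can contain a continuum of directions. The next two lemmas bound its coverage factor without any separation assumption on $\Gamma$.

**Lemma 6 (Arbitrary weights).** *Let $\mu$ be supported on $\Gamma$. For $\gamma\in(0,1]$, put $\tau=\gamma/(2S+2)$ and $\xi=\tau^K/2$. Then*

$$\frac{\operatorname{cov}(\mathcal C_K(\mu,\xi))}{1+\gamma}\le\begin{cases}\min\{S,\ R^\star+6S/(k+1)\},&K=2k,\\ R^\star,&K=2S-1.\end{cases}$$

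**Lemma 7 (Bounded weights).** *Given $M,S,k,R,A_0$ and $\gamma>0$, there is $\xi>0$ such that*

$$\operatorname{cov}(\mathcal C_{2k}(\mu,\xi))\le(1+\gamma)\big(\sqrt R+\sqrt{S/k}\big)^2$$

*whenever $\mu$ is supported on $\Gamma$, $\operatorname{cov}(\Gamma)\le R$, and $\mu(\Sigma)\le A_0$.*

For Lemma 6, we show that a plausible direction far from every true one lies, with constant probability, near the span of $O(S/k)$ random true directions. For Lemma 7, we show that the limiting plausible directions lie in subspaces whose projective dimensions sum to at most $S/k$. Appendix A proves all three lemmas.

*Proof of the upper bounds in Theorems 1 and 2.* On the event of Lemma 5,

$$\{\theta_z:c(z)\ge\eta\}\subseteq\widehat{\mathcal C}\subseteq\mathcal C_K(\mu,\xi).$$

The output is therefore calibrated with any factor that bounds $\operatorname{cov}(\mathcal C_K(\mu,\xi))$. Apply Lemma 6 or 7, and let $\gamma\downarrow0$ for Theorem 1. Uniform weights give factor $M$ without data. □

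## 5 CONCEALING A STATE BEHIND $k$ OTHERS

The lower bounds give each observation an independent random vector of visitation intensities. Observations whose vectors lie on one ray form one latent state.

**Lemma 8 (Matching moments give indistinguishable libraries).** *Fix $K\ge2$ and finitely many finitely supported probability laws $\pi_j$ on $[0,2]^M\setminus\{0\}$. Suppose they have mean $m\mathbf1$ and agree on all polynomials of degree below $K$. In either class, if $n=o(N^{\alpha_K})$, there are random libraries $\mathcal L_j$ with the following properties.*

*(i) With probability tending to one, the states of $\mathcal L_j$ are the rays meeting $\operatorname{supp}\pi_j$, together with the ray of $\mathbf1$ in the general class. In the flat class, $B=3/m$ suffices with probability tending to one.*

*(ii) Each direction has the same zero coordinates as its ray and converges in probability to that ray's direction. For a ray $z$ other than that of $\mathbf1$, $p(z)$ converges in probability to $m^{-1}\int_z\theta\,d\pi_j$ in the flat class, and to half of this in the general class.*

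*(iii) For any learner using at most $n$ episodes, the output laws under the $\mathcal L_j$ are within total variation $o(1)$.*

Appendix B proves the lemma. It also holds along any subsequence of $N$, so ruling out budgets $o(N^{\alpha_K})$ gives an $\Omega(N^{\alpha_K})$ bound.

*Proof of the lower bounds in Theorem 1.* For part (a), set $k=0$ and $L=M$. For part (b), set $L=\min\{M,\lfloor(S-3)/k\rfloor\}$. The claim is trivial if $L\le1$. We may also assume $M=L$: pad the library with copies of member 1 and merge their output weights.

Choose $\zeta\in(0,1)$ with $1/(1-\zeta)<R$. Let $\nu$ be uniform on points $0=t_0<\dots<t_k<\zeta$. The map

$$(a_l,s_l)_{l=0}^k\longmapsto\Big(\sum_la_ls_l^{\,j}\Big)_{j=0}^{2k+1}$$

has a nonsingular Jacobian at the weights and atoms of $\nu$. Indeed, a left null vector is a polynomial of degree at most $2k+1$ with $k+1$ double roots. By the inverse function theorem, for small $\beta>0$ there is a law

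$$\nu'=\beta\delta_1+\sum_{l=0}^ka_l\delta_{s_l},\qquad a_l>0,\quad|s_l|<\zeta,$$

with the same moments as $\nu$ through order $2k+1$.

Consider the $L$ lines $\ell_j(t)=(1-t)\mathbf1+te_j$. Under $\pi_0$, draw $j$ uniformly, draw $t\sim\nu$, and output $\ell_j(t)$. Under $\pi_i$, do the same but use $\nu'$ when $j=i$. These laws agree on polynomials of degree below $K=2k+2$, and by symmetry their mean is a multiple of $\mathbf1$. Apply Lemma 8.

The library $\mathcal L_i$ has at most

$$1+(L-1)k+(k+1)+1=Lk+3\le S$$

states. The terms count the ray of $\mathbf1$, the other lines, the perturbed atoms, and the concealed ray $e_i$. Every limiting direction has $i$th coordinate at least $1-\zeta$. Hence, with probability tending to one, $R^\star\le R$ and the concealed state has $c(z)\ge\eta$ for a fixed $\eta>0$.

Only member $i$ reaches that state, so calibration requires $w_i\ge1/\kappa$. Suppose a learner succeeds with probability $1-\delta$ at an exponent below $\alpha_{2k+2}$. By Lemma 8(iii),

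$$L(1-\delta-o(1))\le\sum_{i=1}^L\Pr_{\mathcal L_0}(w_i\ge1/\kappa)\le\kappa.$$

Let $N\to\infty$ and then $\delta\downarrow0$. □

## 6 RELATED WORK

**Covers and decoding.** The calibration problem, the factor $R^\star$, and the reduction to Nash learning are due to Anonymous (2027). Our construction places its unknown entrance behind matched moments. Amortila et al. (2024) optimize coverage objectives with function approximation. Jedra et al. (2023) study Block MDPs without a decoder class and show, under regularity conditions, that vanishing decoding error needs $\omega(N)$ transitions. Our budgets are polynomially smaller than that threshold.

**Collision statistics.** We use established statistical devices. The exponent $1-1/K$ appears in power-sum estimation (Acharya et al., 2017). The exponent $2/3$ and the use of heavy symbols as noise come from closeness testing (Valiant, 2011; Chan et al., 2014). Cell splitting is due to Diakonikolas & Kane (2016). Lemma 8 adapts Poisson moment matching, as used by Valiant (2011) and Wu & Yang (2016).

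**Identifiability.** Order $2S-1$ is the sharp order for identifying an $S$-component mixture from grouped samples (Rabani et al., 2014; Vandermeulen & Scott, 2019), and Theorem 2 builds on that fact. Vandermeulen & Saitenmacher (2024) lower the order under linear independence conditions. Theorem 1 concerns orders at which identification fails, and measures the coverage lost as a result. Its upper bounds use barycentric spanners (Awerbuch & Kleinberg, 2008) and the splitting theorem of Lovitz & Petrov (2023).

## 7 CONCLUSION

For a fixed number of latent states, a policy cover can be calibrated from polynomially fewer episodes than there are observations. The loss in coverage depends on the highest collision order that the budget resolves. With order $2k$, a large library, and a bounded optimal factor, the worst-case factor is of order $S/k$. For flat libraries its leading constant is one.

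## REFERENCES

J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 2017.

P. Amortila, D. J. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024.

Anonymous. Calibrating policy covers for Nash equilibrium learning. Under review at ICLR, 2027.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

Y. Jedra, J. Lee, A. Proutière, and S.-Y. Yun. Nearly optimal latent state decoding in Block MDPs. *AISTATS*, 2023.

B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 2023. arXiv:2103.15633.

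Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.

R. A. Vandermeulen and R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. *IEEE Transactions on Information Theory*, 2024.

R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

## A PROOFS FOR THE UPPER BOUNDS

We use the following spanner fact. From a finite spanning family of linear functionals, choose a *maximal basis*, meaning one with largest absolute determinant. By Cramer's rule, every functional in the family has coefficients in $[-1,1]$ in this basis. If a coefficient has modulus one, that functional also belongs to a maximal basis.

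### A.1 MOMENT ESTIMATION

*Proof of Lemma 5.* Condition on step 1. For a cell $y$ of observation $x$, the vector $Y^j(y)$ has independent Poisson coordinates with mean

$$\lambda(y)=\frac{n\,(P_i(x))_i}{1+Z(x)}.$$

These vectors are independent across $j$ and $y$. Let $\mu$ place mass $b^{-1}\|\lambda(y)\|_\infty^K$ at the direction of each cell's state. Then the conditional mean of $\widehat T$ is $T_K(\mu)$.

Since $n\to\infty$ and $n=o(N)$, with probability $1-o(1)$ the episode cap holds and there are at most $2N$ cells. The cells of state $z$ satisfy $\sum_y\|\lambda(y)\|_\infty=nc(z)$. Convexity therefore gives $\mu(\{\theta_z\})\ge(c(z)/\eta)^K$.

Put $t_y=\|\lambda(y)\|_1$. Since $\mathbb E\|Y^j(y)\|^2\le t_y+t_y^2$, independence gives

$$\mathbb E\|\widehat T-T_K(\mu)\|^2\le2^Kb^{-2}\,\mathbb E\sum_y\big(t_y^K+t_y^{2K}\big).\tag{3}$$

*General class.* We have $Z(x)\sim\mathrm{Poi}(s_x)$ with $s_x=n\sum_iP_i(x)$. For $Z\sim\mathrm{Poi}(s)$ and an integer $l\ge1$,

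$$\mathbb E(1+Z)^{-l}\le l!\,\mathbb E\frac{Z!}{(Z+l)!}\le l!\,s^{-l}.$$

The cells of $x$ thus contribute at most $(j-1)!\,s_x$ to $\mathbb E\sum_yt_y^j$. As $\sum_xs_x=Mn$, the bound (3) is at most

$$2^K(2K)!\,M\eta^{-2K}(2N)^{2K-2}n^{1-2K}=O(C^{1-2K}).$$

*Flat class.* For large $N$, $s_x\le MBn/N\le1$. Splitting only decreases power sums, so (3) is at most

$$2^{K+1}b^{-2}N(MBn/N)^K=O(C^{-K}).$$

For the same reason, $\mu(\Sigma)\le b^{-1}N(Bn/N)^K\le(2B/\eta)^K$.

In both classes, choose $C$ so that (3) is at most $\delta\xi^2/2$, and apply Markov's inequality. □

### A.2 ARBITRARY WEIGHTS

*Proof of Lemma 6.* Fix $v\in\mathcal C_K(\mu,\xi)$ with witness $\mu'$. Say that a set $A$ *captures* $v$ if $\operatorname{dist}(v,\operatorname{span}A)\le\tau$. The empty set does not capture $v$. For a noncapturing $A$, let $g_A$ be the unit linear form along the component of $v$ orthogonal to $A$. It vanishes on $A$ and satisfies $g_A(v)>\tau$.

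If $f$ is a product of $K$ unit linear forms, then $|\int f\,d\mu'-\int f\,d\mu|\le2\xi=\tau^K$. Because $\mu'(\{v\})\ge1$, no such product can satisfy

$$f=0\text{ on }\Gamma,\qquad f\ge0\text{ on }\operatorname{supp}\mu',\qquad f(v)>\tau^K.\tag{4}$$

*Step 1: capturing sets give coverage.* Let $u^\circ$ attain $R^\star\le S$, and put $\sigma=1-(S+1)\tau\ge1/(1+\gamma)$. Suppose a single $\theta\in\Gamma$ captures $v$. The projection of $v$ onto its span is $a\theta$ with $a\ge1-\tau$. Hence

$$\langle u^\circ,v\rangle\ge a-R^\star\tau\ge\sigma.\tag{5}$$

For each $A\subseteq\Gamma$, fix a maximal basis $I(A)\subseteq[M]$ of coordinate functionals on $\operatorname{span}A$. It has at most $|A|$ elements and does not depend on $v$. If $A$ captures $v$, the projection $v'$ of $v$ onto this span obeys $1-\tau\le\|v'\|_\infty\le\sum_{i\in I(A)}|v'_i|$. Therefore

$$\sum_{i\in I(A)}v_i\ge\sigma.\tag{6}$$

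*Step 2: order $2k$.* The set $\Gamma$ is not a union of $k$ noncapturing sets $A_1,\dots,A_k$, possibly empty. Otherwise $f=\prod_jg_{A_j}^2$ would satisfy (4). In particular $\Gamma$ captures $v$, and (6) gives the bound $S/\sigma$.

Now suppose no single point of $\Gamma$ captures $v$. Put $r=\lfloor(k+1)/2\rfloor$ and $x=r/(k+1)\in[1/3,1/2]$. Color the points of $\Gamma$ independently and uniformly with $r$ colors. Let $q$ be the probability that a given color class $A$ captures $v$. We claim that

$$q\ge\frac{1-x}{1+x}.\tag{7}$$

Assume $q<1$, and scan a class in a fixed order while accumulating a block. When the next point would make the block capture $v$, close the block, set that point aside as a singleton, and restart with an empty block.

Given the scan up to a restart, the later points still enter the class independently with probability $1/r$. Capturing is monotone under inclusion, so another restart has conditional probability at most $q$. The expected number of restarts is thus at most $q/(1-q)$. A class with $j$ restarts is divided into $1+2j$ noncapturing sets. Every coloring yields at least $k+1$ such sets in total, so

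$$k+1\le r\,\frac{1+q}{1-q}.$$

This proves (7).

Set $u=u^\circ+\frac{1+x}{1-x}\,\mathbb E\mathbf1_{I(A)}$. By (5)–(7), $\langle u,v\rangle\ge\sigma$ for every $v\in\mathcal C_{2k}(\mu,\xi)$. Moreover,

$$\|u\|_1\le R^\star+\frac{1+x}{x(1-x)}\cdot\frac S{k+1}\le R^\star+\frac{6S}{k+1}.$$

The last inequality is equivalent to $(2x-1)(3x-1)\le0$.

*Step 3: order $2S-1$.* Suppose again that no point of $\Gamma$ captures $v$. Let $F$ be the set of noncapturing points in $\Gamma\cup\operatorname{supp}\mu'$. It contains $\Gamma$ and omits $v$, so $|F|\le2S-1=K$. Define

$$f=g_\emptyset^{\,K-|F|}\prod_{\theta\in F}g_{\{\theta\}}.$$

This product vanishes on $F$ and exceeds $\tau^K$ at $v$.

Let $y\in\operatorname{supp}\mu'\setminus F$ and $\theta\in F$, and use bars for Euclidean normalization. Since $y$ captures $v$ and $\theta$ does not, $\langle\bar v,\bar y\rangle\ge\langle\bar v,\bar\theta\rangle\ge0$. Thus $g_{\{\theta\}}(y)$ is a positive multiple of

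$$\langle\bar v,\bar y\rangle-\langle\bar v,\bar\theta\rangle\langle\bar\theta,\bar y\rangle\ge0.$$

Also $g_\emptyset(y)\ge0$. So $f$ satisfies (4), a contradiction. Hence (5) holds for every candidate, giving the bound $R^\star/\sigma$. □

### A.3 BOUNDED WEIGHTS

A finite set of nonzero vectors is *connected* if it has no partition into two nonempty parts whose spans intersect only in zero. We use the splitting theorem of Lovitz & Petrov (2023; Theorem 4 in the arXiv version): a connected set of product tensors, whose $j$th factors span dimension $d_j$, spans dimension at least $1+\sum_j(d_j-1)$. The cases of one tensor or one factor are immediate.

*Proof of Lemma 7.* Put $D=S/k$ and $\kappa_0=(\sqrt R+\sqrt D)^2$.

*Step 1: exact moments.* Define

$$W=\operatorname{span}\{\theta^{\otimes k}:\theta\in\Gamma\},\qquad X=\{v\in\Sigma:v^{\otimes k}\in W\}.$$

We show that $\operatorname{cov}(X)\le\kappa_0$. Since $\{u\ge0:\|u\|_1\le\kappa_0\}$ is compact, it suffices to cover each finite $X'$ with $\Gamma\subseteq X'\subseteq X$.

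Split the tensors $\{v^{\otimes k}:v\in X'\}$ repeatedly until all parts are connected. This partitions $X'$ into sets $X_c$ whose tensor spans form a direct sum equal to $W$. Each $X_c$ contains a point of $\Gamma$, because the tensors from $\Gamma$ span $W$. With $d_c=\dim\operatorname{span}X_c$, the splitting theorem gives

$$\sum_c\big(1+k(d_c-1)\big)\le\dim W\le S,\qquad\text{so}\qquad\sum_c(d_c-1)\le D.\tag{8}$$

Let $u^\circ$ attain $\operatorname{cov}(\Gamma)$. Set $t=\lfloor\sqrt{D/R}\rfloor+1$ and $h(v)=t\langle u^\circ,v\rangle$. On $\operatorname{span}X_c$, choose a maximal basis from $h$ and the coordinate functionals, including $h$ if possible. Let $I_c$ be its set of coordinates. Every $v\in X_c$ satisfies

$$1=\|v\|_\infty\le h(v)+\sum_{i\in I_c}v_i.$$

If the basis includes $h$, then $|I_c|=d_c-1$. Otherwise $|I_c|=d_c$, and every coefficient of $h$ has modulus below one. Evaluating at $\theta\in\Gamma\cap X_c$ then gives $t\le h(\theta)<d_c$, so $d_c-1\ge t$. By (8), this second case occurs at most $D/t$ times.

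Consequently $u=tu^\circ+\sum_c\mathbf1_{I_c}$ covers $X'$, and

$$\|u\|_1\le tR+D+D/t\le R+D+2\sqrt{RD}=\kappa_0.$$

*Step 2: approximate moments.* Suppose the lemma fails. Then there are $\xi_j\to0$ and admissible pairs $(\Gamma_j,\mu_j)$ with $\operatorname{cov}(\mathcal C_{2k}(\mu_j,\xi_j))>(1+\gamma)\kappa_0$.

List each $\Gamma_j$ as $S$ points, allowing repeats. Pass to a subsequence along which the points, their weights, and their optimal covering vectors converge. The bound $A_0$ makes this possible for the weights. The limit set $\Gamma$, including points of limiting weight zero, has $\operatorname{cov}(\Gamma)\le R$. Step 1 gives a vector $u$ of $\ell_1$ norm at most $\kappa_0$ covering its set $X$.

Since $(1+\gamma)u$ cannot cover $\mathcal C_{2k}(\mu_j,\xi_j)$, some $v_j$ in that set has $\langle u,v_j\rangle<1/(1+\gamma)$. Pass to a further subsequence with $v_j\to v$. For every order-$k$ tensor $G$, the witness for $v_j$ gives

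$$\langle G,v_j^{\otimes k}\rangle^2\le\int\langle G,\theta^{\otimes k}\rangle^2d\mu_j+2\xi_j\|G\|^2.$$

If $G\perp W$, the right side tends to zero. Thus $v\in X$ and $\langle u,v\rangle\ge1$, a contradiction. □

## B PROOFS FOR THE LOWER BOUNDS

### B.1 INDISTINGUISHABLE LIBRARIES

*Proof of Lemma 8.* By increasing the budget if necessary, assume $n\to\infty$. Put $r=2n/(mN)$, which tends to zero. Put $h=0$ in the flat class and $h=mr$ in the general class.

Independently for each $x$, set $\lambda(x)=\mathbf1$ with probability $h$. Otherwise set $\lambda(x)=r\theta$ with $\theta\sim\pi_j$. Define

$$\Lambda_i=\sum_x\lambda_i(x),\qquad P_i(x)=\lambda_i(x)/\Lambda_i.$$

Observations on one ray have proportional vectors $(P_i(x))_i$, so they form a latent state with a common emission. By the law of large numbers, $\Lambda_i/n$ converges in probability to $2$ in the flat class and to $4$ in the general class. Applying the same law to each support point proves (i) and (ii). In the flat class, $P_i(x)\le2r/\Lambda_i\le3/(mN)$ with probability tending to one.

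For (iii), give the learner independent counts $Y_i(x)\sim\mathrm{Poi}(\lambda_i(x))$. Conditional on the library and the totals, randomly ordering these counts produces independent samples from each $P_i$. Every total exceeds $n$ with probability $1-o(1)$, in which case the counts simulate any adaptive learner. It therefore suffices to compare the laws of the counts.

The vectors $Y(x)$ are independent and identically distributed, with law

$$Q_j(y)=\frac{he^{-M}}{y!}+\frac{1-h}{y!}\int e^{-r\|\theta\|_1}(r\theta)^y\,d\pi_j,\qquad y\in\mathbb N^M,$$

in multi-index notation. Expand the exponential. Terms of total degree below $K$ cancel between any two priors. For $r\le1$, the remaining terms give

$$|Q_j(y)-Q_{j'}(y)|\le2e^{2M}r^K\,\frac{2^{|y|}}{y!}.\tag{9}$$

In the flat class, summing (9) over $y$ and over observations bounds the total variation by $O(Nr^K)=o(1)$.

In the general class, $Q_{j'}(y)\ge he^{-M}/y!$. Hence (9) gives $\chi^2(Q_j\|Q_{j'})=O(r^{2K}/h)=O(r^{2K-1})$. The KL divergence between the product laws is then $O(Nr^{2K-1})=o(1)$, and Pinsker's inequality finishes the proof. □

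### B.2 THE OPTIMAL FACTOR

*Proof of Theorem 2(b).* Let $s=S$ in the flat class and $s=S-1$ in the general class. Choose $\zeta\in(0,1)$ with $(1+\zeta)/(1-\zeta)<R$. Take nodes $-1=t_1<\dots<t_{2s}=1$, symmetric about zero, with all interior nodes in $(-\zeta,\zeta)$.

The divided-difference weights $a_l=\prod_{j\ne l}(t_l-t_j)^{-1}$ alternate in sign and annihilate polynomials of degree at most $2s-2$. Normalize their positive and negative parts to obtain laws $\nu_+$ and $\nu_-$. Each has $s$ atoms, and their moments agree through order $2s-2$. Only $\nu_+$ charges $1$, and only $\nu_-$ charges $-1$. The two laws are reflections of each other, so their common mean is zero.

Push them forward by $t\mapsto(1+t,1-t)$, and apply Lemma 8 with $m=1$ and $K=2s-1$. Both libraries have at most $S$ states. With probability tending to one, member 1 covers the first library with factor at most $R$. It is also the only member reaching some state whose probability is bounded away from zero. The same holds for member 2 in the second library.

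A factor $\kappa<2$ thus forces $w_1>1/2$ in one case and $w_2>1/2$ in the other. By Lemma 8(iii), a learner with $o(N^{\alpha_K})$ episodes cannot achieve both with probability $3/4$. □

### B.3 A CONCEALED STATE OF CONSTANT PROBABILITY

*Proof of Theorem 4.* Define the grids

$$F_i=\Big\{s(\mathbf1+te_i):\ s\in\{\tfrac1K,\dots,1\},\ t\in\{0,\tfrac1K,\dots,\tfrac{K-1}K\}\Big\}.$$

A polynomial of degree below $K$ on $\operatorname{span}\{\mathbf1,e_i\}$ has degree below $K$ in each of $s$ and $t$. If it vanishes on $F_i$, it is therefore zero. It follows that every linear functional on these polynomials is integration against a signed measure on $F_i$, which can be chosen to depend linearly on the functional.

Let $\nu$ be the average of the uniform laws on the $F_i$. For small $\beta\in(0,1/6)$, put

$$\pi_0=(1-\beta)\delta_{\beta\mathbf1}+\beta\nu,\qquad \pi_i=\frac{1-\beta}2\big(\delta_{2\beta e_i}+\delta_{2\beta(\mathbf1-e_i)}\big)+\beta\nu+\sigma_i.$$

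Here $\sigma_i$ is a signed measure on $F_i$ that makes $\pi_i$ agree with $\pi_0$ in all degrees below $K$. Splitting the atom at $\beta\mathbf1$ preserves degrees zero and one, and changes higher moments by $O(\beta^2)$. Thus $\sigma_i$ has total variation $O(\beta^2)$. Since $\beta\nu$ gives each point of $F_i$ mass at least $\beta/(MK^2)$, the measure $\pi_i$ is a probability law for small $\beta$.

The common mean is $m\mathbf1$ with $m\le\beta+\beta(1+1/M)\le5\beta/2$. Apply Lemma 8 in the general class. The rays of $\mathcal L_i$ are that of $\mathbf1$, the $M(K-1)$ other grid rays, and those of $e_i$ and $\mathbf1-e_i$. There are at most $S$ of them. For any $j\ne i$, the vector $e_i+e_j$ covers their directions, so $R^\star\le3$ with probability tending to one.

Let $E$ be the set of observations on the ray of $e_i$. Then $P_w(E)=w_iP_i(E)$, and in probability

$$P_i(E)\longrightarrow\frac{(1-\beta)\beta}{2m}\ge\frac{1-\beta}5>\frac16.$$

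When $P_i(E)\ge1/6$, inequality (2) gives $P_i(E)/2\le\sqrt{\kappa w_iP_i(E)}$, and hence $w_i\ge1/(24\kappa)$. With $o(N^{\alpha_K})$ episodes, Lemma 8(iii) would imply

$$M\big(\tfrac34-o(1)\big)\le\sum_i\Pr_{\mathcal L_0}\big(w_i\ge1/(24\kappa)\big)\le24\kappa.$$

This contradicts $\kappa<M/32$. □

## C LIMITATIONS AND DIRECTIONS FOR FURTHER WORK

**Remaining gaps.** For arbitrary emissions and $k\ge2$, we do not determine the leading constant in Theorem 1. The measure $\mu$ can then have unbounded mass, so Lemma 7 does not apply. The general exponents in Theorem 2 also differ, with denominators $4S-7$ and $4S-3$.

**Asymptotic regime.** The results describe dependence on $N$, and the upper bounds may need $N$ exponentially large in the collision order. The lower bounds in Theorems 1 and 2 use a small threshold $\eta$ that depends on the construction. Theorem 4 removes this dependence at a constant-factor loss in coverage.

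**Which costs are bounded.** We bound calibration episodes. Cover construction and Bellman fitting keep their own costs, and our lower bounds do not concern Nash learners that skip calibration. A small known decoder class can make the method of Anonymous (2027) much cheaper than ours. The optimization in Algorithm 1 has dimension independent of $N$, but we do not claim running time polynomial in $M$, $S$, and $K$.
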